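\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\clK}{\overline{\mathcal{K}}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\fF}{\mathfrak{F}}
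\newcommand{\Fall}{\mathfrak{F}_{\mathrm{all}}}
\newcommand{\Mnull}{\mathfrak{M}_0}
\newcommand{\Mlin}{\mathfrak{M}_0^{lin}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{A Short Proof of Size Control for Autocorrelation Robust Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P\"otscher and Preinerstorfer found a condition under which a finite critical
value makes an autocorrelation robust test valid for every spectral density of
the Gaussian errors. We give a short, self-contained proof of their theorem,
including its assertion on exact size.
\end{abstract}

\section{Introduction}

Wald tests studentized by a kernel estimator of the long-run variance, as in
\citet{NW87}, \citet{A91}, or \citet{KV05}, are the usual tool for inference in
regressions with serially correlated errors. Their justification is asymptotic,
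and \citet{PP16} show that in some testing problems their finite-sample size is
one whatever the critical value. The positive counterpart is Theorem 3.2 of
\citet{PP18}, a paper we refer to as PP. It leaves the spectral density of the
errors unrestricted, and gives a checkable condition on the design and the
hypothesis that has two consequences:

\begin{enumerate}
\item For each level $\alpha\in(0,1)$, some finite critical value gives size at
most $\alpha$.

\item If $\alpha$ does not exceed a certain threshold $\alpha^*$, some critical
value gives size exactly $\alpha$.
\end{enumerate}

\citet{PP19} prove that the condition is often necessary as well, and
\citet{PP21} develop a parallel theory for heteroskedastic errors.

The proof in PP, which is the only one known to us, is long. Invariance allows
one to project the covariance matrices along a subspace $\cL$ and to normalize
them. The difficulty is to find the singular limits of the resulting matrices,
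because the normalizing factor may tend to zero. PP do this in their
Proposition 6.1, which rests on nine lemmata in their Appendices C and D. They
construct a difference filter that annihilates the trigonometric trends in
$\cL$, apply Carath\'eodory's theorem on singular Toeplitz matrices to the
filtered process, and then undo the filter with the help of recursions for its
action on such trends. For the second assertion they prove joint continuity of
the rejection probability in the critical value and the covariance matrix,
distinguishing three cases, and apply Berge's maximum theorem (their
Proposition 5.12).

Two observations make these steps unnecessary. First, the projection of the
vector $(e^{\iota\omega},\ldots,e^{\iota n\omega})'$ is analytic in $\omega$.
By Taylor's formula, the complex line that it spans therefore extends
continuously across its zeros. If we normalize frequency by frequency, before
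integrating against the spectral density, all the matrices in question become
averages of one continuous function on $[0,\pi]$, and their limits can be read
off. Second, both assertions follow from a single sequence of nearly least
favorable covariance matrices. The first holds because the test statistic is
finite under the limit of this sequence. The second can fail only if the
statistic has an atom under that limit, and this forces $\alpha>\alpha^*$.

The theorem is due to PP, and we keep three of their ideas: the passage to
projected and normalized covariance matrices, the use of compactness and weak
convergence (their Proposition 5.5), and the fact that a rational statistic
with an atom is constant (their Lemma 5.19). Writing a Toeplitz covariance
matrix as a mixture over frequencies is classical, and so is extending an
analytic curve in projective space across its zeros. Our contribution is to see
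that these two facts can replace the filtering argument, and to give the direct
argument for exact size. No result of PP or of \citet{PP16} enters our proof.

Section \ref{frame} fixes the setting. Section \ref{main} states the theorem
and the one lemma it needs, and adds the sharp bound $\alpha^*\geq1/2$. Section
\ref{general} shows that the same argument yields the versions of the theorem
that PP give for other statistics and for smaller sets of spectral densities.
The complete proof of the main theorem is Appendix \ref{appmain}; the rest of
the appendices concerns the supplements.

\section{Framework}\label{frame}

We use the notation of PP. The observations follow
$\mathbf{Y}=X\beta+\mathbf{U}$, where $X$ is a fixed $n\times k$ matrix of rank
$k$ with $1\leq k<n$. The vector $\mathbf{U}$ is Gaussian with mean zero and
covariance matrix $\sigma^2\Sigma(f)$, where $0<\sigma^2<\infty$ and
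\[
\Sigma(f)=\left[\int_{-\pi}^{\pi}e^{-\iota(j-l)\omega}f(\omega)\,d\omega
\right]_{j,l=1}^n,\qquad \iota^2=-1.
\]
The function $f$ ranges over a nonempty subset $\fF$ of $\Fall$, the set of
even probability densities on $[-\pi,\pi]$. Each $\Sigma(f)$ is positive
definite. The null hypothesis is $R\beta=r$, where $R$ is $q\times k$ of rank
$q\geq1$. Put
\[
\Mnull=\{X\beta:R\beta=r\},\qquad \Mlin=\{X\beta:R\beta=0\}.
\]
Writing $P_{\mu,A}$ for the normal law with mean $\mu$ and covariance matrix
$A$, the test that rejects when a given statistic $T$ is at least $C$ has size
\[
\size(C)=\sup_{\mu_0\in\Mnull}\ \sup_{0<\sigma^2<\infty}\ \sup_{f\in\fF}
P_{\mu_0,\sigma^2\Sigma(f)}(T\geq C).
\]

Let $\hat\beta(y)=(X'X)^{-1}X'y$ and $\hat u(y)=y-X\hat\beta(y)$. The kernel
estimator of the covariance matrix of $R\hat\beta$ with weights $w(j,n)$ is, in
matrix form,
\[
\hat\Omega_w(y)=B(y)\mathcal{W}_nB(y)',\qquad
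B(y)=R(X'X)^{-1}X'\diag(\hat u(y)),\qquad
\mathcal{W}_n=[w(j-l,n)]_{j,l=1}^n .
\]

\begin{assumption}\label{AW}
The matrix $\mathcal{W}_n$ is nonrandom, symmetric, and positive definite, with
unit diagonal.
\end{assumption}

Under this assumption $\hat\Omega_w(y)$ is nonnegative definite, and
\[
\sB:=\{y\in\R^n:\rank B(y)<q\}=\{y\in\R^n:\det\hat\Omega_w(y)=0\}.
\]
The set $\sB$ is closed. Since $B(y)$ depends on $y$ only through $\hat u(y)$,
we have $\sB+\spn(X)=\sB$. The autocorrelation robust statistic is
\[
T_w(y)=(R\hat\beta(y)-r)'\hat\Omega_w^{-1}(y)(R\hat\beta(y)-r)
\quad\text{for }y\notin\sB,\qquad T_w(y)=0\quad\text{for }y\in\sB .
\]

Throughout, $\spn(A)$ is the column space of $A$, and $\bZ$ is a standard
normal vector in $\R^n$. Apart from calculus and linear algebra, the proof of
the main theorem uses three textbook facts. The zero set of a nonzero
polynomial is Lebesgue null. Every sequence of probability measures on
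$[0,\pi]$ has a weakly convergent subsequence. Finally, if $\xi_m\to\xi$ in
distribution, then the portmanteau theorem gives
\[
\Pr(\xi>C)\leq\liminf_m\Pr(\xi_m>C),\qquad
\Pr(\xi\geq C)\geq\limsup_m\Pr(\xi_m\geq C).
\]
For the last two facts see \citet{Bill}.

\section{Size control under unrestricted stationary autocorrelation: The main
result}\label{main}

\subsection{Result for $T_w$}

For an integer $s\geq0$, let $E_{n,s}(\omega)$ be the $n\times2$ matrix with
rows $(j^s\cos(j\omega),j^s\sin(j\omega))$, $j=1,\ldots,n$. The following
objects are taken from PP.

\begin{definition}\label{defs}
Let $\cL$ be a proper linear subspace of $\R^n$, and let $\Pi$ be the
orthogonal projection onto $\cL^\perp$. For $\gamma\in[0,\pi]$ and $f\in\fF$
put
\[
\rho(\gamma)=\min\{s\geq0:\Pi E_{n,s}(\gamma)\neq0\},\qquad
A_f=\frac{\Pi\Sigma(f)\Pi}{\tr(\Pi\Sigma(f)\Pi)} .
\]
Let $\cK=\{A_f:f\in\fF\}$, let $\clK$ be its closure, and let
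\[
\mathbb{J}=\{\spn(A):A\in\clK,\ \spn(A)\neq\cL^\perp\}.
\]
\end{definition}

Lemma \ref{curve} below shows that $\rho(\gamma)$ exists. The set $\clK$ is
compact, since its elements are nonnegative definite with trace one. We have
$\spn(A)\subseteq\cL^\perp$ for $A\in\clK$, with equality for $A\in\cK$. [PP
normalize by an arbitrary matrix norm, the choice of which does not affect
$\mathbb{J}$. We use the trace norm.]

\begin{definition}\label{threshold}
Take $\cL=\Mlin$, $T=T_w$, and any $\mu_0\in\Mnull$. Let $C^*$ be the supremum
of all numbers $t$ such that, for some $\cS\in\mathbb{J}$, we have $T_w=t$
almost everywhere with respect to Lebesgue measure on $\mu_0+\cS$. If there is
no such number, $C^*=-\infty$. Put $\alpha^*=\sup_{C>C^*}\size(C)$.
\end{definition}

\begin{theorem}[PP, Theorem 3.2]\label{thm}
Let $\fF=\Fall$, $\cL=\Mlin$, and $T=T_w$, and let Assumption \ref{AW} hold.
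Assume that
\begin{equation}\label{cond}
\spn(E_{n,\rho(\gamma)}(\gamma))\not\subseteq\sB
\qquad\text{for all }\gamma\in[0,\pi].
\end{equation}
Then $C^*<\infty$, and for each $\alpha\in(0,1)$ there is a smallest real
number $C(\alpha)$ with $\size(C(\alpha))\leq\alpha$. If moreover
$\alpha\leq\alpha^*$, then $\size(C(\alpha))=\alpha$.
\end{theorem}

When $\sB=\spn(X)$, condition (\ref{cond}) plainly says that
$\rank(X,E_{n,\rho(\gamma)}(\gamma))>k$ for all $\gamma\in[0,\pi]$, which is
its second form in PP. They also list their Assumption 2 among the hypotheses,
but point out that (\ref{cond}) implies it.

\subsection{The structure of $\clK$}

Let $\cL$ and $\fF$ be arbitrary again. The proof is built on the curve
\[
v(\omega)=\Pi\,(e^{\iota\omega},e^{2\iota\omega},\ldots,e^{n\iota\omega})'
\in\mathbb{C}^n .
\]
Let $\nu_f$ be the probability measure on $[0,\pi]$ with density proportional
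to $\|v\|^2f$. For $\Gamma\subseteq[0,\pi]$, let $\cS(\Gamma)$ be the linear
space generated by the columns of the matrices
$\Pi E_{n,\rho(\gamma)}(\gamma)$, $\gamma\in\Gamma$.

\begin{lemma}\label{curve}
(a) The number $\rho(\gamma)$ is the order to which $v$ vanishes at $\gamma$.
It is finite, and it is positive for only finitely many $\gamma\in[0,\pi]$.

(b) The spaces $\spn(A)$ with $A\in\clK$ are exactly the spaces
$\cS(\supp\nu)$, where $\nu$ is the weak limit of a sequence $\nu_{f_m}$ with
$f_m\in\fF$. In particular, each of them contains
$\spn(\Pi E_{n,\rho(\gamma)}(\gamma))$ for some $\gamma\in[0,\pi]$.
\end{lemma}

\begin{example}
Let $\cL$ consist of the constant vectors. Then $v(0)=0$ and
$v(\omega)=\iota\omega\,\Pi(1,2,\ldots,n)'+O(\omega^2)$. After demeaning and
rescaling, a slow oscillation thus looks like a linear trend. This is why
$\rho(0)=1$, and why the linear trend appears in (\ref{cond}).
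\end{example}

\begin{remark}
The proof of Theorem \ref{thm} uses only that $\hat\Omega_w(y)$ is a symmetric
nonnegative definite matrix whose entries are quadratic forms in $\hat u(y)$,
and that $\sB$ is the set where it is singular. It therefore applies unchanged
to the weighted Eicker statistic in Theorem 3.8 of PP, for which this set is
$\spn(X)$.
\end{remark}

\subsection{Comments on exact size}

The next result is not needed for Theorem \ref{thm}. It shows that $\alpha^*$
never has to be computed at conventional levels.

\begin{proposition}\label{half}
Under the hypotheses of Theorem \ref{thm} we have $\alpha^*\geq1/2$. Hence
every $\alpha\in(0,1/2]$ is attained as an exact size.
\end{proposition}

We have not seen this bound in the literature. The analogues of $C^*$ and
$\alpha^*$ under heteroskedasticity are studied in \citet{PP21}, where, to our
recollection, the value $1/2$ arises in an example. The bound cannot be
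improved.

\begin{example}
Let $n=2$, $X=(2,1)'$, $R=1$, and $r=0$. Then $\cL=\{0\}$, $\rho\equiv0$, and
$\sB=\spn(X)$, so that (\ref{cond}) holds. Outside $\sB$ we have
$T_w(y)=a(2y_1+y_2)^2/(y_1-2y_2)^2$ for a constant $a>0$. The elements of
$\mathbb{J}$ are the lines through $(1,1)'$ and $(1,-1)'$, whence $C^*=9a$. If
$T_w(y)>9a$, then $(y_1-y_2)(y_1-7y_2)<0$, and thus $|y_1|>|y_2|$. The last
event has probability $1/2$ under every null distribution, because the two
coordinates are exchangeable. So $\alpha^*=1/2$.
\end{example}

\section{Size control for other statistics and other sets of spectral
densities: General results}\label{general}

For a general $\fF$, PP express their conditions through a collection
$\mathbb{S}$ of finite sets of frequencies, which we recall. Fix a proper
subspace $\cL$. For $\gamma\in\{0,\pi\}$ let $\Delta_\gamma(z)=1-z\cos\gamma$,
and for $\gamma\in(0,\pi)$ let $\Delta_\gamma(z)=1-2z\cos\gamma+z^2$. Put
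$\Delta=\prod_\gamma\Delta_\gamma^{\rho(\gamma)}$, a finite product by Lemma
\ref{curve}(a). Let $\mathsf{m}_f$ be the probability measure on $[0,\pi]$ with
density proportional to $|\Delta(e^{\iota\omega})|^2f(\omega)$.

\begin{definition}
The collection $\mathbb{S}$ consists of the finite sets $\Gamma$ that are the
support of a weak limit of measures $\mathsf{m}_{f_m}$, $f_m\in\fF$, and that
satisfy
\begin{equation}\label{count}
\deg\Delta+\sum_{\gamma\in\Gamma}\deg\Delta_\gamma<n .
\end{equation}
\end{definition}

This is Definition 6.4 of PP, with symmetric measures on $[-\pi,\pi]$
identified with their images under $\omega\mapsto|\omega|$.

\begin{proposition}[PP, Proposition 6.1, Part 2]\label{structure}
We have
$\mathbb{J}=\{\cS(\Gamma):\Gamma\in\mathbb{S},\ \cS(\Gamma)\neq\cL^\perp\}$.
\end{proposition}

\begin{theorem}[PP, Theorems 6.2 and 6.6]\label{thmgen}
Let $\fF$ be any nonempty subset of $\Fall$.
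\begin{enumerate}
\item Fix $\mu_0\in\Mnull$ and a proper subspace $\cL\supseteq\Mlin$. Let
$T:\R^n\to\R$ be a Borel function that is continuous outside a closed set
$N^\dag$ and satisfies $T(\mu_0+\delta y+l)=T(\mu_0+y)$ for all $y\in\R^n$,
$\delta\neq0$, and $l\in\cL$. Suppose that $N^\dag$ is null for Lebesgue
measure on $\mu_0+\cS(\Gamma)$ whenever $\Gamma\in\mathbb{S}$ and
$\cS(\Gamma)\neq\cL^\perp$. Then for each $\alpha\in(0,1)$ some real $C$ has
$\size(C)\leq\alpha$.

\item Let $\cL=\Mlin$ and $T=T_w$, and let Assumption \ref{AW} hold. Suppose
that $\sB\neq\R^n$ and that $\cS(\Gamma)\not\subseteq\sB$ for all
$\Gamma\in\mathbb{S}$. Then all conclusions of Theorem \ref{thm} hold for
$\fF$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The variants of these conditions listed in PP follow at once. A countable
union of affine spaces is null in an affine space unless it contains that
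space. For such $N^\dag$, the condition in Part 1 therefore reads
$\mu_0+\cS(\Gamma)\not\subseteq N^\dag$. This condition and the one in Part 2
hold for $\Gamma$ if they hold for a singleton $\{\gamma\}\subseteq\Gamma$. In
Part 2 the projection $\Pi$ may be omitted from $\cS(\Gamma)$, since
$\sB+\cL=\sB$.

(ii) In place of $\sB\neq\R^n$, PP impose their Assumption 2. It requires the
columns of $R(X'X)^{-1}X'$ whose index $j$ satisfies $\hat u_j\not\equiv0$ to
span $\R^q$. The two conditions are equivalent, because some $y$ makes all
these $\hat u_j(y)$ nonzero simultaneously.
\end{remark}

\appendix

\section{Appendix: Proofs for Section \ref{main}}

\subsection{The main theorem}\label{appmain}

\textbf{Proof of Lemma \ref{curve}:} (a) The real and imaginary parts of
\begin{equation}\label{deriv}
\iota^{-s}v^{(s)}(\gamma)=\Pi\,(j^se^{\iota j\gamma})_{j=1}^n
\end{equation}
are the two columns of $\Pi E_{n,s}(\gamma)$. So $\rho(\gamma)$ is the order of
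the first derivative of $v$ that does not vanish at $\gamma$. As $\Pi\neq0$,
some coordinate of $v$ is a nonzero trigonometric polynomial. Hence $v$ has
finitely many zeros in $[0,\pi]$, each of finite order.

(b) For $z\in\mathbb{C}^n\setminus\{0\}$ put $Q(z)=\re(z\bar z')/\|z\|^2$. The
map $Q$ is continuous, and it is unchanged when $z$ is multiplied by a nonzero
complex number. Define
\[
M(\gamma)=Q\bigl(v^{(\rho(\gamma))}(\gamma)\bigr),\qquad\gamma\in[0,\pi].
\]
By (\ref{deriv}), $M(\gamma)=EE'/\tr(EE')$ with
$E=\Pi E_{n,\rho(\gamma)}(\gamma)$. Thus $M(\gamma)$ is nonnegative definite,
has trace one, and has column space $\cS(\{\gamma\})$.

The function $M$ is continuous. Indeed, fix $\gamma$ and write
$s=\rho(\gamma)$. For $\omega\neq\gamma$ close to $\gamma$ we have
$v(\omega)\neq0$, and Taylor's formula gives
\[
M(\omega)=Q(v(\omega))=Q\left(\frac{s!\,v(\omega)}{(\omega-\gamma)^s}\right)
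\longrightarrow Q\bigl(v^{(s)}(\gamma)\bigr)=M(\gamma)
\qquad\text{as }\omega\to\gamma .
\]

Since $f$ is even,
\[
\Pi\Sigma(f)\Pi=2\int_0^\pi\re(v\bar v')f\,d\omega
=2\int_0^\pi M\,\|v\|^2f\,d\omega .
\]
Dividing by the trace gives $A_f=\int M\,d\nu_f$. As $M$ is continuous,
$\nu_{f_m}\to\nu$ weakly implies $A_{f_m}\to\int M\,d\nu$. Every sequence
$\nu_{f_m}$ has a weakly convergent subsequence, so $\clK$ consists exactly of
the matrices $A=\int M\,d\nu$ with $\nu$ such a limit.

For $x\in\R^n$ the function $x'M(\cdot)x$ is continuous and nonnegative. Hence
$x'Ax=0$ if and only if $x'M(\gamma)x=0$ for all $\gamma\in\supp\nu$. This
means that $\ker A=\bigcap_{\gamma\in\supp\nu}\ker M(\gamma)$. Taking
orthogonal complements gives $\spn(A)=\cS(\supp\nu)$. The last claim holds
because a probability measure has nonempty support. $\blacksquare$

\medskip

\noindent\textbf{Proof of Theorem \ref{thm}:} \textit{Step 1: Reduction to
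$\clK$.} For $\mu_0\in\Mnull$ put $T_0(y)=T_w(\mu_0+y)$. We have
$\hat u(\mu_0+y)=\hat u(y)$ and $R\hat\beta(\mu_0+y)-r=R\hat\beta(y)$. So $T_0$
does not depend on $\mu_0$, and $T_0(\delta y+l)=T_0(y)$ for $\delta\neq0$ and
$l\in\cL$. Outside $\sB=\{d=0\}$ we have $T_0=p/d$, with the polynomials
\[
d(y)=\det\hat\Omega_w(y),\qquad
p(y)=(R\hat\beta(y))'\adj(\hat\Omega_w(y))R\hat\beta(y).
\]
For $A\in\clK$ define the random variable $\tau(A)=T_0(A^{1/2}\bZ)$. Under the
null hypothesis, $T_w(\mathbf{Y})=T_0(\mathbf{U})=T_0(\Pi\mathbf{U})$ has the
same law as $\tau(A_f)$. Therefore
\begin{equation}\label{reduce}
\size(C)=\sup_{A\in\cK}\Pr(\tau(A)\geq C).
\end{equation}

Because $\sB+\cL=\sB$, condition (\ref{cond}) and Lemma \ref{curve}(b) give
\begin{equation}\label{notin}
\spn(A)\not\subseteq\sB\qquad\text{for all }A\in\clK .
\end{equation}
Thus $z\mapsto d(A^{1/2}z)$ is a nonzero polynomial, and $A^{1/2}\bZ\notin\sB$
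almost surely. The matrix square root is continuous, and $T_0$ is continuous
outside the closed set $\sB$. So $A_m\to A$ in $\clK$ implies
$\tau(A_m)\to\tau(A)$ almost surely, and in particular
\begin{equation}\label{cont}
A_m\to A\text{ in }\clK\quad\Longrightarrow\quad
\tau(A_m)\to\tau(A)\text{ in distribution}.
\end{equation}
By (\ref{reduce}) and the portmanteau theorem, it follows that
\begin{equation}\label{open}
\Pr(\tau(A)>C)\leq\size(C)\qquad\text{for all }A\in\clK\text{ and }C\in\R .
\end{equation}

\textit{Step 2: A finite critical value.} Let
$c=\inf\{C\in\R:\size(C)\leq\alpha\}$, where $\inf\emptyset=\infty$. The size
is nonincreasing in $C$ and tends to one as $C\to-\infty$, so $c>-\infty$. Take
real numbers $c_m<c$ with $c_m\to c$. By (\ref{reduce}) there are $A_m\in\cK$
with $\Pr(\tau(A_m)\geq c_m)>\alpha$. Passing to a subsequence, we may assume
that $A_m\to A_\infty\in\clK$. For every real $C<c$, (\ref{cont}) and the
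portmanteau theorem give $\Pr(\tau(A_\infty)\geq C)\geq\alpha$. Letting $C$
increase to $c$, we obtain
\begin{equation}\label{worst}
\Pr(\tau(A_\infty)\geq c)\geq\alpha .
\end{equation}
Since $\tau(A_\infty)$ is real-valued, $c<\infty$. Every $C>c$ has
$\size(C)\leq\alpha$.

\textit{Step 3: Atoms.} Suppose that $A\in\clK$ and $\Pr(\tau(A)=t)>0$. We
claim that
\begin{equation}\label{atom}
\spn(A)\neq\cL^\perp\qquad\text{and}\qquad t\leq C^* .
\end{equation}
The polynomial $z\mapsto(p-td)(A^{1/2}z)$ vanishes on a set of positive
measure, hence identically. So $T_0=t$ on $\spn(A)\setminus\sB$, which is
almost all of $\spn(A)$ by Step 1. If $\spn(A)$ were $\cL^\perp$, invariance
would make $T_0$ constant on $\R^n\setminus\sB$. This is impossible: for
$y\notin\sB$, $T_0(y+Xb)$ is a positive definite quadratic form in
$R\hat\beta(y)+Rb$, and is therefore unbounded in $b$. Hence
$\spn(A)\in\mathbb{J}$, and $t\leq C^*$ by Definition \ref{threshold}.

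\textit{Step 4: The size at $c$.} For $A\in\cK$ we have $\spn(A)=\cL^\perp$, so
$\tau(A)$ has no atoms by (\ref{atom}). Consequently
$\Pr(\tau(A)\geq c)=\lim_{C\downarrow c}\Pr(\tau(A)\geq C)\leq\alpha$. Thus
$\size(c)\leq\alpha$, and $C(\alpha)=c$ is the smallest critical value with
this property. By (\ref{open}), no $\tau(A)$ with $A\in\clK$ can be almost
surely equal to a constant larger than $c$. So $C^*\leq c<\infty$.

Finally, suppose that $\size(c)<\alpha$. Then (\ref{open}) and (\ref{worst})
show that $\tau(A_\infty)$ has an atom at $c$. By (\ref{atom}) we get
$c\leq C^*$, and hence $\alpha^*\leq\size(c)<\alpha$. For $\alpha\leq\alpha^*$
we must therefore have $\size(c)=\alpha$. $\blacksquare$

\subsection{The bound on $\alpha^*$}

\textbf{Proof of Proposition \ref{half}:} We keep the notation of the preceding
proof. The variables $\tau(A_f)$ are nonnegative and have no atoms, so
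$\alpha^*=1$ if $C^*\leq0$. Assume that $C^*>0$. By the definition of $C^*$,
compactness of $\clK$, and (\ref{cont}), some $A\in\clK$ has $\tau(A)=C^*$
almost surely.

Put $\bV=A^{1/2}\bZ$, and let $\tilde{\bZ}$ be an independent copy of $\bZ$.
Almost surely $T_0$ is smooth near $\bV$, and its gradient at $\bV$ is nonzero
because $T_0(\bV+tX\hat\beta(\bV))=(1+t)^2C^*$. As $\varepsilon\downarrow0$,
\[
\varepsilon^{-1}\bigl(T_0(\bV+\varepsilon\tilde{\bZ})-C^*\bigr)
\longrightarrow\nabla T_0(\bV)'\tilde{\bZ}\qquad\text{almost surely},
\]
and the limit is positive with probability $1/2$.

Now $T_0(\bV+\varepsilon\tilde{\bZ})=T_0(\bV+\varepsilon\Pi\tilde{\bZ})$ has
the law of $\tau(A^{\varepsilon})$, where $A^{\varepsilon}$ denotes
$A+\varepsilon^2\Pi$ divided by its trace. This matrix lies in $\clK$. For
$A=A_f$ one sees this by adding a constant to $f$ and renormalizing, and the
general case follows by taking limits. Letting $C\downarrow C^*$ in
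(\ref{open}) gives $\Pr(\tau(A^{\varepsilon})>C^*)\leq\alpha^*$. By Fatou's
lemma,
\[
1/2\leq\liminf_{\varepsilon\downarrow0}\Pr(\tau(A^{\varepsilon})>C^*)
\leq\alpha^* .\qquad\blacksquare
\]

\section{Appendix: Proofs for Section \ref{general}}

\textbf{Proof of Proposition \ref{structure}:} The smooth functions
$|\Delta(e^{\iota\omega})|^2$ and $\|v(\omega)\|^2$ both vanish to order
exactly $2\rho(\gamma)$ at each $\gamma\in[0,\pi]$. Their quotient thus extends
to a positive continuous function $h$ on $[0,\pi]$. The measure $\mathsf{m}_f$
arises from $\nu_f$ by multiplying with $h$ and renormalizing. This operation
and its inverse are weakly continuous and preserve supports. By Lemma
\ref{curve}(b), the spaces $\spn(A)$, $A\in\clK$, are therefore exactly the
spaces $\cS(\Gamma)$ with $\Gamma$ the support of a weak limit of measures
$\mathsf{m}_{f_m}$.

It remains to show that $\Gamma$ is finite and satisfies (\ref{count}) if
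$\cS(\Gamma)\neq\cL^\perp$. Choose a nonzero $x\in\cL^\perp$ orthogonal to
$\cS(\Gamma)$, and put $g(z)=\sum_{j=1}^nx_jz^{j-1}$. By (\ref{deriv}), the
function $x'v(\omega)=e^{\iota\omega}g(e^{\iota\omega})$ vanishes to order at
least $\rho(\gamma)$ at every $\gamma\in[0,\pi]$, and to order at least
$\rho(\gamma)+1$ at every $\gamma\in\Gamma$. The real polynomial $g$ has zeros
of at least these multiplicities at $e^{\pm\iota\gamma}$. Since $g\neq0$ and
$\deg g<n$, the claim follows by counting zeros. $\blacksquare$

\medskip

\noindent\textbf{Proof of Theorem \ref{thmgen}:} 1. Put $T_0(y)=T(\mu_0+y)$ and
define $\tau$ as before. Step 2 of the proof of Theorem \ref{thm} uses only
(\ref{reduce}) and (\ref{cont}), and (\ref{reduce}) again follows from
invariance. To prove (\ref{cont}), let $A_m\to A$ in $\clK$. If
$\spn(A)\neq\cL^\perp$, then $\mu_0+A^{1/2}\bZ\notin N^\dag$ almost surely, by
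Proposition \ref{structure} and the hypothesis. Hence $\tau(A_m)\to\tau(A)$
almost surely. If $\spn(A)=\cL^\perp$, then for large $m$ the laws $P_{0,A_m}$
have densities on $\cL^\perp$, and these converge pointwise to the density of
$P_{0,A}$. By Scheff\'e's lemma the laws converge in total variation, and so do
their images under $T_0$.

2. In the proof of Theorem \ref{thm}, condition (\ref{cond}) served only to
establish (\ref{notin}), and no property of $\Fall$ was used. Now (\ref{notin})
holds for $\spn(A)\neq\cL^\perp$ by Proposition \ref{structure} and the
hypothesis. It holds for $\spn(A)=\cL^\perp$ because $\sB+\cL=\sB\neq\R^n$.
$\blacksquare$

\end{document}
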